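\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ID}{\mathrm{id}}
\newcommand{\RHO}{\varrho}
\newcommand{\EPS}{\varepsilon}
\newcommand{\WR}{\mathrm{W}_{\RHO}}
\newcommand{\PR}{\mathscr{P}_{\RHO}(\R^{2d})}
\newcommand{\ONE}{\mathbf{1}}
\DeclareMathOperator{\DIV}{div}
\numberwithin{equation}{section}

\title[Discarding mass to make a plan monotone]{How much mass must be discarded to make a transport plan in $\R^d\times\R^d$ monotone?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 49Q22, 26B25, 42B25}
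\keywords{Tangent cone, monotone transport plans, one-sided Lipschitz truncation, Macbeath regions.}

\begin{document}

\begin{abstract}
Let $v$ be a vector field on a bounded convex domain in $\R^d$. We show that the plan induced by $\ID+\tau v$ becomes monotone after discarding a set of volume at most $C_d\tau$ times the total compressive strain of $v$. No bound on the expansive strain is needed. If $v$ is a gradient, the remaining plan can be made optimal. In contrast, for $d\geq2$ no $L^p$ norm of the compressive strain with $p<\infty$ controls the distance to the cone of monotone plans.
\end{abstract}

\maketitle

\section{Introduction.}

Monotone transport plans with a fixed first marginal $\RHO$ form a convex cone $C_\RHO$, which is used as a configuration space in gas dynamics \cite{CSW}. By analogy with the geometric tangent cone of \cite{AGS,Gi}, Sedjro and Westdickenberg \cite{SW} introduced its tangent cone at the identity:
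\begin{equation}\label{E:tan}
\mathbb{T}_{C_\RHO}:=\overline{\big\{\mu\in\PR : (\pi^1,\pi^1+\tau\pi^2)\#\mu\in C_\RHO \text{ for some }\tau>0\big\}}^{\,\WR}.
\end{equation}
They determined it for $d=1$; see \cite{Au} for the geometric tangent cone in higher dimensions. In particular, every field $v\in L^2(\RHO)$ is tangent, and it is recovered from the difference quotients of the metric projection of $\ID+\tau v$ onto $C_\RHO$ \cite[Lemma 5.4, Proposition 3.3]{SW}.

The closure in \eqref{E:tan} hides how far $\ID+\tau v$ is from being monotone at a given time $\tau$. One can measure this by the mass that has to be discarded, or by the distance to $C_\RHO$. Monotonicity is lost only through compression, that is, through the negative part of the strain $e(v)=\frac12(Dv+Dv^T)$. We therefore ask:
\begin{center}
\emph{Does the compression alone control the defect of monotonicity of $\ID+\tau v$?}
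\end{center}
We take $\RHO$ uniform on a bounded convex domain. On the line the answer is yes in both senses, by the rising sun lemma and the Jordan decomposition. In any dimension, bounded compression is equivalent to a one-sided Lipschitz condition \cite{BJM}, \cite[Lemma 2.1]{LS}.

For unbounded compression, the available tools also involve the expansion. The Lipschitz truncation \cite{Liu,AF} and the pointwise inequality of \cite{Ha} use all of $|Dv|$, and the truncations of \cite{Eb,BC} use all of $|e(v)|$. M\"uller \cite{Mu} truncates gradients towards compact convex sets of matrices. Schiffer \cite{Sc} truncates the positive and negative parts of the partial derivatives at different finite levels. For scalar functions and the coordinatewise order, Ferreira Pinto \cite{FP} proved a fully one-sided Poincar\'e inequality by treating one coordinate at a time. In our problem all directions take part. A pair of points that violates monotonicity forces compression only along one segment, and, as Besicovitch sets show, many segments can be packed into a very small volume.

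We prove that the answer is yes for the discarded mass, with the optimal linear bound, in every dimension. This is a one-sided Lipschitz truncation. For gradients it says that a function agrees with a $\lambda$-semiconvex function outside a set of volume at most $C_d/\lambda$ times the mass of the negative part of its Hessian. It also gives a two-point characterization of the fields with compression in $L^p$, and sharp rates for the projection when $v$ is bounded. For the distance to $C_\RHO$ the answer is no as soon as $d\geq2$. To our knowledge these results are new.

The proof lowers the one-sided Lipschitz constant step by step. At each step the part of the plan that is already monotone supplies a family of convex cells with the Vitali covering property. These cells are modelled on the Macbeath regions of a convex body \cite{Ma,ELR}. They play the role of the sections in \cite{CG}, but need no doubling condition.

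Section \ref{S:not} fixes the notation. Section \ref{S:pre} collects two elementary lemmas and states the main theorem. Section \ref{S:cells} constructs the cells, and Section \ref{S:mass} estimates the discarded mass. Section \ref{S:dist} gives the counterexample and completes the proof.

\section{Notation and Definitions.}\label{S:not}

The following conventions are used throughout.
\begin{itemize}
\item $\Omega\subset\R^d$ is nonempty, bounded, open and convex. We write $|E|$ for the Lebesgue (outer) measure of $E$, and $\RHO(E):=|E\cap\Omega|/|\Omega|$.
\item A map $u\colon G\to\R^d$ is \emph{monotone} if $\langle u(x)-u(y),x-y\rangle\geq0$ for all $x,y\in G$. It is \emph{cyclically monotone} if $\sum_{i=1}^n\langle u(x_i),x_{i+1}-x_i\rangle\leq0$ for all $x_1,\dots,x_n\in G$, where $x_{n+1}=x_1$. In the latter case the plans induced by $u$ are optimal for the quadratic cost, provided they have finite second moments \cite{AGS}.
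\item A monotone map on an open set is continuous almost everywhere \cite{AA}, hence Lebesgue measurable.
\item For a nonnegative measure or function $\kappa$ on $\Omega$, we write $e(v)\geq-\kappa I$ if $\langle e(v)\xi,\xi\rangle+\kappa$ is a nonnegative distribution for every unit vector $\xi$.
\end{itemize}

\begin{definition}[Monotone plans]
$\PR$ is the set of probability measures on $\R^d\times\R^d$ with finite second moment and first marginal $\RHO$. In terms of the disintegrations with respect to $\RHO$ and the Wasserstein distance $\mathrm{W}_2$, its metric is
\[
\WR(\gamma,\gamma')^2:=\int \mathrm{W}_2(\gamma_x,\gamma'_x)^2\,\RHO(dx).
\]
The cone $C_\RHO$ consists of the plans in $\PR$ with monotone support.
\end{definition}

\begin{definition}[Defects of monotonicity]
Let $v\in L^2(\RHO;\R^d)$ and $\tau>0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi}.)}
\item \emph{Discarded mass.} We set
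\[
m_v(\tau):=\inf\big\{\RHO(E) : \ID+\tau v\text{ is monotone on }\Omega\setminus E\big\}.
\]
Requiring cyclical monotonicity instead defines $m_v^{\mathrm{opt}}(\tau)\geq m_v(\tau)$.
\item \emph{Distance.} With $\gamma_\tau:=(\ID,\ID+\tau v)\#\RHO$, we set
\[
\Delta_v(\tau):=\frac1\tau\inf_{\gamma\in C_\RHO}\WR(\gamma_\tau,\gamma).
\]
\end{enumerate}
\end{definition}

If $\mathcal{P}$ denotes the metric projection onto $C_\RHO$, then $\Delta_v(\tau)$ is the distance from $(\ID,v)\#\RHO$ to the difference quotient $\big(\pi^1,(\pi^2-\pi^1)/\tau\big)\#\mathcal{P}(\gamma_\tau)$ considered in \cite{SW}.

\section{Preliminary.}\label{S:pre}

The first lemma is a standard use of Minty's change of variables \cite{Mi}.

\begin{lemma}\label{L:ext}
A monotone map $u\colon G\to\R^d$ with $|u-\ID|\leq M$ has a monotone extension to $\R^d$ that satisfies the same bound.
\end{lemma}

\begin{proof}
By monotonicity, $F(x+u(x)):=u(x)-x$ defines a $1$-Lipschitz map. Extend it to $\R^d$ by Kirszbraun's theorem, and compose it with the projection onto the closed ball of radius $M$. For $x\notin G$, Brouwer's theorem gives a solution of $z=2x+F(z)$, and we put $u(x):=z-x$. Now $z=x+u(x)$ satisfies $F(z)=u(x)-x$ for every $x$. Hence
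\[
4\langle u(x)-u(x'),x-x'\rangle=|z-z'|^2-|F(z)-F(z')|^2\geq0.\qedhere
\]
\end{proof}

Let $N\colon\Omega\to\R^d$ be bounded and monotone, and put
\[
Q(x,y):=\langle N(x)-N(y),x-y\rangle\geq0.
\]
All probability measures on $\Omega$ below are finitely supported or absolutely continuous. For such a measure $\nu$ we set
\[
b(\nu):=\int x\,d\nu,\qquad \bar N(\nu):=\int N\,d\nu,\qquad V(\nu):=\int\langle N(x),x-b(\nu)\rangle\,d\nu .
\]

\begin{lemma}\label{L:V}
For probability measures $\nu,\nu'$, $s\in[0,1]$ and $a\geq1$, we have
\begin{gather}
\iint Q\,d\nu\,d\nu'=V(\nu)+V(\nu')+J,\label{E:V1}\\
V\big((1-s)\nu+s\nu'\big)=(1-s)V(\nu)+sV(\nu')+s(1-s)J,\label{E:V2}\\
V(\nu)=\int Q\big(x,b(\nu)\big)\,\nu(dx),\label{E:V3}\\
\nu\leq a\nu'\quad\Longrightarrow\quad V(\nu)\leq a^2V(\nu'),\label{E:V4}
\end{gather}
where $J:=\langle\bar N(\nu)-\bar N(\nu'),b(\nu)-b(\nu')\rangle$.
\end{lemma}

\begin{proof}
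Expanding $Q$ gives \eqref{E:V1}. The choice $\nu'=\delta_{b(\nu)}$ gives \eqref{E:V3}. The choice $\nu'=\nu$ gives $V(\nu)=\frac12\iint Q\,d\nu\,d\nu$. This implies \eqref{E:V2} by bilinearity, and \eqref{E:V4} because $Q\geq0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
There is a constant $C_d$, depending only on $d$, with the following properties. In \textup{(i.)--(iii.)}, let $v\in L^2(\RHO;\R^d)$ and $\tau>0$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi}.)}}
\item If $e(v)\geq-\kappa I$ for a finite measure $\kappa\geq0$, then
\[
m_v(\tau)\leq C_d\,\tau\,\frac{\kappa(\Omega)}{|\Omega|}.
\]
If moreover $v$ is a gradient, the same bound holds for $m_v^{\mathrm{opt}}(\tau)$.
\item If $e(v)\geq-gI$ with $0\leq g\in L^p(\RHO)$ and $1\leq p<\infty$, then
\[
m_v(\tau)\leq C_d(2\tau)^p\|g\|_{L^p(\RHO)}^p .
\]
If moreover $v$ is bounded, then
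\[
\Delta_v(\tau)^2\leq4C_d\|v\|_\infty^2(2\tau)^p\|g\|_{L^p(\RHO)}^p .
\]
\item Let $1<p<\infty$. There is $0\leq g\in L^p(\RHO)$ with $e(v)\geq-gI$ if and only if there is $0\leq H\in L^p(\RHO)$ with
\begin{equation}\label{E:haj}
\langle v(x)-v(y),x-y\rangle\geq-\big(H(x)+H(y)\big)|x-y|^2
\end{equation}
for all $x,y$ outside a null set. The infimal $L^p$ norms of $g$ and of $H$ are comparable, with constants depending only on $d$ and $p$.
\item Let $d\geq2$ and $\Omega=(-1,1)^d$. There are Lipschitz fields $v_n$ and functions $g_n\geq0$ with $e(v_n)\geq-g_nI$ such that
\[
\|g_n\|_{L^p(\RHO)}\to0\quad\text{for all }p<\infty,\qquad
\Delta_{v_n}(\tau)\to\infty\quad\text{for all }\tau>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds in (i.) and (ii.) are sharp up to constants. On $(-1,1)^d$, with $\tau<1$, take $v(x)=-\max\{-1,\min\{1,2x_1/\tau\}\}\,e_1$ and $g=\frac2\tau\ONE_{\{|x_1|<\tau/2\}}$. Then $\|v\|_\infty=1$ and $\tau^p\|g\|^p_{L^p(\RHO)}=2^{p-1}\tau$. The first component of $\ID+\tau v$ equals $-x_1$ for $|x_1|<\tau/2$. Arguing on lines parallel to $e_1$ gives $m_v(\tau)\geq\tau/2$ and $\Delta_v(\tau)^2\geq\tau/24$.
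\end{remark}

\begin{remark}
The fields in (iv.) cannot be written as $u_n+w_n$ with $u_n$ monotone and $e(w_n)$ bounded in $L^2$. Otherwise the Korn--Poincar\'e inequality would bound $\Delta_{v_n}(\tau)$. So (i.)--(iii.) cannot be obtained by subtracting a monotone map and applying a two-sided truncation to the remainder.
\end{remark}

\section{The cells of a monotone map have the Vitali property.}\label{S:cells}

In this section $N\colon\Omega\to\R^d$ is any bounded monotone map. No constant depends on $N$ or on $\Omega$.

\begin{definition}[Cells]
Let $z\in\Omega$ and $t>0$. We denote by $B(z,t)$ the set of all $h\in\R^d$ for which there are finitely supported probability measures $\nu^\pm$ on $\Omega$ with
\[
b(\nu^\pm)=z\pm h,\qquad V(\nu)\leq t,\quad\text{where }\nu:=\tfrac12(\nu^++\nu^-).
\]
We say that $\nu^\pm$ \emph{represent} $h$. The \emph{cell} with centre $z$ and height $t$ is
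\[
P(z,t):=z+\tfrac1{16}B(z,t).
\]
\end{definition}

\begin{lemma}\label{L:cell}
Let $z\in\Omega$ and $t>0$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item $B(z,t)$ is a symmetric convex neighbourhood of $0$, and $z+B(z,t)\subset\Omega$. For $0<s\leq1$ we have $sB(z,t)\subset B(z,st)\subset B(z,t)$.
\item If $z'\in z+\frac12B(z,t)$, then $Q(z,z')\leq4t$ and $B(z,t)\subset8B(z',t)$.
\item If $z'\in P(z,t)$, then also $B(z',t)\subset8B(z,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{E:V2}, $V$ is affine on measures with barycentre $z$. This gives convexity, and mixing $\nu^\pm$ with $\delta_z$ gives $sB(z,t)\subset B(z,st)$. Since $N$ is bounded, every small $h$ is represented by $\delta_{z\pm h}$. The other claims follow from the definition and the convexity of $\Omega$.

(b) Write $z'=z+h_0/2$, where $h_0$ is represented by $\nu_0^\pm$ with average $\nu_0$. The measure $\beta:=\frac12(\nu_0^++\delta_z)$ has barycentre $z'$, and $\beta\leq2\cdot\frac12(\nu_0+\delta_z)$. By Lemma \ref{L:V},
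\[
\tfrac12Q(z,z')\leq V(\beta)\leq4\cdot\tfrac t2 .
\]
Next let $h\in B(z,t)$ be represented by $\nu^\pm$ with average $\nu$. The measures $\frac12(\nu_0^++\nu^\pm)$ have barycentres $z'\pm h/2$, and their average is at most $2\cdot\frac12(\nu_0+\nu)$. Thus $h/2\in B(z',4t)\subset4B(z',t)$.

(c) By (b), $z-z'\in\frac1{16}B(z,t)\subset\frac12B(z',t)$. Apply (b) with $z$ and $z'$ exchanged.
\end{proof}

\begin{proposition}\label{P:vitali}
Let $0\leq f\in L^1(\Omega)$, $\theta>0$ and $a\geq1$. Let $U$ be the union of the sets $z+aB(z,t)$ over all $(z,t)$ with $\int_{P(z,t)}f\geq\theta|P(z,t)|$. Then
\[
|U|\leq\frac{(2^{12}a)^d}{\theta}\int_\Omega f .
\]
\end{proposition}

\begin{proof}
Since $V$ is bounded, $B(z,t)$ is independent of $t$ for $t\geq t_*:=1+\sup Q$. So we may assume $t\leq t_*$. For $j=0,1,\dots$ consider the cells in question with $2^{-j-1}t_*<t\leq2^{-j}t_*$. Among those that miss all previously selected cells, select a maximal disjoint family. The selected cells have nonempty interior, so there are countably many.

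Each cell $P(z,t)$ in question meets a selected cell $P(z',t')$ with $t\leq2t'$. If $\bar z$ is a common point, Lemma \ref{L:cell} gives
\[
B(z,t)\subset8B(\bar z,t)\subset16B(\bar z,t')\subset128B(z',t').
\]
Hence $z-z'\in9B(z',t')$ and $z+aB(z,t)\subset z'+137aB(z',t')$. The last set has measure at most $(2^{12}a)^d|P(z',t')|$. Summing over the disjoint selected cells proves the claim.
\end{proof}

We next examine the cells along a segment. For $x\neq y$ in $\Omega$ and $s\in[0,1]$ write
\begin{equation}\label{E:seg}
\xi:=y-x,\qquad z_s:=x+s\xi,\qquad\omega(s):=\langle N(z_s),\xi\rangle .
\end{equation}
The function $\omega$ is nondecreasing. If $0\leq s-\ell<s+\ell\leq1$, the Dirac masses at $z_{s\pm\ell}$ show that
\begin{equation}\label{E:in}
\ell\big(\omega(s+\ell)-\omega(s-\ell)\big)\leq t\quad\Longrightarrow\quad\ell\xi\in B(z_s,t).
\end{equation}
If $b(\nu)=z_s$ and $0\leq s'<s<s''\leq1$, then \eqref{E:V1} with $\nu'=\delta_{z_{s'}}$ and $\nu'=\delta_{z_{s''}}$, together with $Q\geq0$, gives
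\begin{equation}\label{E:between}
\omega(s')-\frac{V(\nu)}{s-s'}\leq\langle\bar N(\nu),\xi\rangle\leq\omega(s'')+\frac{V(\nu)}{s''-s}.
\end{equation}

\begin{lemma}\label{L:tube}
Let $0<r<\frac14$ and $T>0$, and assume that $\omega(1-r)-\omega(r)\leq T$. For $i=0,1$ let
\[
x_i=z_{s_i},\quad\text{where }2r\leq s_0<s_1\leq1-2r,\qquad r^3T\leq t_i\leq rT .
\]
Let $\alpha_i$ be a probability measure on $P_i:=P(x_i,t_i)$ with density at most $2/|P_i|$. For $s\in[0,1]$ set
\[
z:=(1-s)x_0+sx_1,\qquad\beta_s:=\big((1-s)\pi^1+s\pi^2\big)\#(\alpha_0\times\alpha_1).
\]
Then $r\xi\in B(z,T)$, and $\beta_s$ is concentrated on $P(z,T)$ with density at most $L/|P(z,T)|$. Here $L=L(d,r)$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
Let $h_i\in B(x_i,t_i)$ be represented by $\nu_i^\pm$ with average $\nu_i$. Since $V(\nu_i)\leq rT$, inequality \eqref{E:between} with $s'=r$ and $s''=1-r$ gives $\langle\bar N(\nu_1)-\bar N(\nu_0),\xi\rangle\leq3T$. By \eqref{E:V2},
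\[
V\big((1-s)\nu_0+s\nu_1\big)\leq rT+\tfrac34T\leq T .
\]
So the measures $(1-s)\nu_0^\pm+s\nu_1^\pm$ show that $(1-s)h_0+sh_1\in B(z,T)$. Therefore $(1-s)P_0+sP_1\subset P(z,T)$, and $\beta_s$ is concentrated on this cell. One of the numbers $s$ and $1-s$ is at least $\frac12$, so the density of $\beta_s$ is at most $2^{d+1}/\min_i|P_i|$.

By \eqref{E:in}, $r\xi\in B(z',T)$ for every $z'$ on the segment $[x_0,x_1]$. Go from $z$ to $x_i$ in $k:=\lceil2/r\rceil$ equal steps, and apply Lemma \ref{L:cell}(b) at each step. With Lemma \ref{L:cell}(a) this yields
\[
B(z,T)\subset8^kB(x_i,T)\subset8^kr^{-3}B(x_i,t_i).
\]
We may thus take $L:=2^{d+1}(8^kr^{-3})^d$.
\end{proof}

\section{The compression controls the discarded mass.}\label{S:mass}

We treat monotone and optimal plans together. In case (M), $v$ is arbitrary and
\[
R(x,y):=\langle v(x)-v(y),x-y\rangle .
\]
In case (O), $v=\nabla\phi$ and
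\[
R(x,y):=2\big(\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\big).
\]
A Borel set $G\subset\Omega$ is called \emph{$\lambda$-good} if $R(x,y)\geq-\lambda|x-y|^2$ for all $x,y\in G$. On such a set, $v+\lambda\,\ID$ is monotone in case (M). In case (O) it is cyclically monotone, as one sees by summing over a cycle.

Suppose first that $v$ and $g\geq0$ are smooth near $\overline\Omega$ and that $e(v)\geq-gI$. In both cases, integration along a segment gives
\begin{equation}\label{E:line}
R(x,y)\geq-2|x-y|^2\int_0^1g\big((1-s)x+sy\big)\,ds .
\end{equation}
The point of the next lemma is that $A$ does not depend on $K$.

\begin{lemma}\label{L:step}
Let $v$ and $g$ be smooth as above, let $A:=1+2^{13d+2}$, and let $K\geq1$ be an integer. For every $K$-good set $G$ there is a $1$-good set $G'$ with
\[
|\Omega\setminus G'|\leq A\,|\Omega\setminus G|+C(d,K)\int_\Omega g .
\]
\end{lemma}

\begin{proof}
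We may assume that $G\neq\emptyset$.

\emph{Step 1. The monotone map.} In case (M), let $u$ be a bounded monotone map on $\Omega$ that equals $v+K\ID$ on $G$; it exists by Lemma \ref{L:ext}. In case (O), let $\Psi$ be the supremum of the tangent affine functions of $\phi+\frac K2|\cdot|^2$ at the points of $G$. It is convex and Lipschitz. Since $G$ is $K$-good, $\Psi=\phi+\frac K2|\cdot|^2$ on $G$, and $\partial\Psi$ has a selection $u$ that equals $v+K\ID$ on $G$.

We apply Section \ref{S:cells} to $N:=u+K\ID$. In case (M) put $S:=Q$. In case (O) put $\Phi:=\Psi+\frac K2|\cdot|^2$ and
\[
S(x,y):=2\big(\Phi(y)-\Phi(x)-\langle N(x),y-x\rangle\big),
\]
so that $S\geq0$ and $S(x,y)+S(y,x)=2Q(x,y)$. In both cases
\begin{equation}\label{E:S}
\begin{aligned}
Q(x,y)&\geq K|x-y|^2&&\text{on }\Omega\times\Omega,\\
S(x,y)&=R(x,y)+2K|x-y|^2&&\text{on }G\times G .
\end{aligned}
\end{equation}

\emph{Step 2. The set $G'$.} Fix
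\[
n:=112K,\quad\EPS:=1/n,\quad\ell_j:=3^{-j}\EPS\ \ (1\leq j\leq n),\quad r:=\ell_n/2,\quad L:=L(d,r).
\]
Let $U_1$ be the union of the sets $z+2B(z,t)$ over all cells with
\[
|P(z,t)\setminus G|\geq\tfrac14|P(z,t)| .
\]
Let $U_2$ be the union of the sets $z+r^{-1}B(z,t)$ over all cells with
\[
\int_{P(z,t)}g\geq\frac{|P(z,t)|}{16L}.
\]
By Proposition \ref{P:vitali}, $|U_1|\leq(A-1)|\Omega\setminus G|$ and $|U_2|\leq C(d,K)\int_\Omega g$. We obtain $G'$ by removing from $G$ a Borel set that contains $U_1\cup U_2$ and has the same outer measure. It remains to show that $G'$ is $1$-good.

Suppose that $x,y\in G'$ and $R(x,y)<-|x-y|^2$. Use the notation \eqref{E:seg}, and put $t:=2K|\xi|^2$ and $T:=t/r$. By \eqref{E:S},
\begin{equation}\label{E:viol}
S(x,y)<t-|\xi|^2 .
\end{equation}
Here $S(x,y)=\omega(1)-\omega(0)$ in case (M), and $S(x,y)=2\int_0^1(\omega(s)-\omega(0))\,ds$ in case (O). As $\omega$ is nondecreasing, in both cases
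\begin{equation}\label{E:osc}
\omega(\tfrac12)-\omega(0)\leq t,\qquad\omega(1-r)-\omega(0)\leq T .
\end{equation}

\emph{Step 3. Two cells near the endpoints.} The $n$ intervals $[\ell_j/2,3\ell_j/2]$ lie in $[0,\frac12]$ and do not overlap. By \eqref{E:osc}, the increment of $\omega$ on one of them is at most $\EPS t$. Let $r_0$ be its midpoint, and set $x_0:=z_{r_0}$ and $t_0:=\EPS r_0t$.

Let $\iota_j$ be the increment of $\omega$ on $[1-3\ell_j/2,1-\ell_j/2]$. In case (M) we have $\sum_j\iota_j\leq t$. We choose $j$ with $\iota_j\leq\EPS t$, and set $r_1:=\ell_j$ and $t_1:=\EPS r_1t$. In case (O) we integrate the inequality
\[
\omega(s)-\omega(0)\geq\sum_j\iota_j\ONE_{\{s\geq1-\ell_j/2\}}
\]
to get $\sum_j\ell_j\iota_j\leq t$. We choose $j$ with $\ell_j\iota_j\leq\EPS t$, and set $r_1:=\ell_j$ and $t_1:=\EPS t$. In both cases we put $x_1:=z_{1-r_1}$. Then
\begin{equation}\label{E:par}
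2r\leq r_i\leq\EPS,\qquad r^3T\leq t_i\leq\EPS t\leq rT\qquad(i=0,1).
\end{equation}

By \eqref{E:in} with $\ell=r_i/2$, we have $x\in x_0+2B(x_0,t_0)$ and $y\in x_1+2B(x_1,t_1)$. Since $x,y\notin U_1$, the set $G$ fills at least three quarters of each cell $P_i:=P(x_i,t_i)$. Let $\alpha_i$ be the uniform probability measure on
\[
\{x'\in P_i\cap G : 2x_i-x'\in G\}.
\]
This set is symmetric about $x_i$ and has measure at least $|P_i|/2$. So $b(\alpha_i)=x_i$, and $\alpha_i$ has density at most $2/|P_i|$. By Lemma \ref{L:cell}(b), $Q(\cdot,x_i)\leq4t_i$ on $P_i$. By \eqref{E:S}, the points of $P_i$ lie within distance $\sqrt{8\EPS}\,|\xi|\leq|\xi|/2$ of $x_i$. Using also \eqref{E:V3}, we obtain
\begin{equation}\label{E:alpha}
V(\alpha_i)\leq4t_i,\qquad|x'-y'|\leq2|\xi|\quad\text{for }x'\in P_0,\ y'\in P_1 .
\end{equation}

\emph{Step 4. The violation persists on average.} We claim that
\begin{equation}\label{E:avg}
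\iint S\,d\alpha_0\,d\alpha_1\leq S(x,y)+24\EPS t ,
\end{equation}
where $\alpha_0$ acts on the first variable. By \eqref{E:between} with $s'=0$ and \eqref{E:alpha},
\begin{equation}\label{E:left}
\langle\bar N(\alpha_0),\xi\rangle\geq\omega(0)-4\EPS t .
\end{equation}
In case (M) we likewise have $\langle\bar N(\alpha_1),\xi\rangle\leq\omega(1)+4\EPS t$. Since $x_1-x_0=(1-r_0-r_1)\xi$, identity \eqref{E:V1} gives \eqref{E:avg}, even with $16$ in place of $24$.

In case (O) we compute
\[
\frac12\iint S\,d\alpha_0\,d\alpha_1=\int\Phi\,d\alpha_1-\int\Phi\,d\alpha_0-\langle\bar N(\alpha_0),x_1-x_0\rangle+V(\alpha_0).
\]
Jensen's inequality gives $\int\Phi\,d\alpha_0\geq\Phi(x_0)$. Since $S\leq2Q$, we also have
\[
\int\Phi\,d\alpha_1=\Phi(x_1)+\frac12\int S(x_1,\cdot)\,d\alpha_1\leq\Phi(x_1)+4t_1 .
\]
Finally, $\Phi(x_1)-\Phi(x_0)=\int_{r_0}^{1-r_1}\omega(s)\,ds$. With \eqref{E:left} we conclude that
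\[
\frac12\iint S\,d\alpha_0\,d\alpha_1\leq\int_{r_0}^{1-r_1}\big(\omega(s)-\omega(0)\big)\,ds+12\EPS t\leq\frac12S(x,y)+12\EPS t ,
\]
which is \eqref{E:avg}.

Both measures $\alpha_i$ are concentrated on $G$, and
\[
2K\iint|x'-y'|^2\,\alpha_0(dx')\,\alpha_1(dy')\geq2K|x_1-x_0|^2\geq(1-4\EPS)t .
\]
Therefore \eqref{E:S}, \eqref{E:viol} and \eqref{E:avg} yield
\begin{equation}\label{E:avgR}
\iint R\,d\alpha_0\,d\alpha_1\leq-|\xi|^2+28\EPS t=-\tfrac12|\xi|^2 .
\end{equation}

\emph{Step 5. The contradiction.} By \eqref{E:osc} and \eqref{E:par}, Lemma \ref{L:tube} applies. Let $\beta_s$ be the measures defined there. From \eqref{E:line}, \eqref{E:alpha} and \eqref{E:avgR} we get
\[
\int_0^1\!\!\int g\,d\beta_s\,ds\geq\frac1{16}.
\]
Choose $s$ with $\int g\,d\beta_s\geq\frac1{16}$, and let $z=(1-s)x_0+sx_1$. Lemma \ref{L:tube} gives
\[
\int_{P(z,T)}g\geq\frac{|P(z,T)|}{16L}\qquad\text{and}\qquad x\in z+r^{-1}B(z,T).
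\]
Thus $x\in U_2$, which contradicts $x\in G'$.
\end{proof}

\begin{proposition}[One-sided truncation]\label{P:trunc}
Let $v\in L^1_{\mathrm{loc}}(\Omega;\R^d)$ satisfy $e(v)\geq-\kappa I$ for a finite measure $\kappa\geq0$. In both cases \textup{(M)} and \textup{(O)}, for every $\lambda>0$ there is a $\lambda$-good set $G$ with
\[
|\Omega\setminus G|\leq\frac{C_d}{\lambda}\,\kappa(\Omega).
\]
\end{proposition}

\begin{proof}
Suppose first that $v$ and $\kappa=g$ are smooth near $\overline\Omega$. Let $\psi(\lambda)$ be the infimum of $\lambda|\Omega\setminus G|$ over all $\lambda$-good sets $G$. Lemma \ref{L:step}, applied to $v/\lambda$ with $K:=2A$, gives
\[
\psi(\lambda)\leq\tfrac12\psi(K\lambda)+C(d,K)\int_\Omega g .
\]
By \eqref{E:line}, $\psi(\lambda)=0$ for $\lambda\geq2\sup_\Omega g$. Iterating, we find $\psi(\lambda)\leq C_d\int_\Omega g$ with $C_d:=2C(d,2A)$.

In the general case, mollify $v$ and $\kappa$, and $\phi$ in case (O), at scale $1/j$. Apply the smooth case on the convex set $\Omega_j:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2/j\}$. We obtain functions $R_j$ that converge to $R$ almost everywhere in $\Omega\times\Omega$, and sets $G_j\subset\Omega_j$ that are $\lambda$-good for $R_j$, with
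\[
\limsup_{j\to\infty}|\Omega\setminus G_j|\leq C_d\kappa(\Omega)/\lambda .
\]
Along a subsequence, $\ONE_{G_j}$ converges weakly* in $L^\infty(\Omega)$ to some $\theta$ with $0\leq\theta\leq1$ and $\int_\Omega(1-\theta)\leq C_d\kappa(\Omega)/\lambda$. Then $\ONE_{G_j}(x)\ONE_{G_j}(y)$ converges weakly* to $\theta(x)\theta(y)$.

Let $F(x,y):=\min\{1,(-R(x,y)-\lambda|x-y|^2)_+\}$. Define $F_j$ in the same way from $R_j$, with $F_j=0$ outside $\Omega_j\times\Omega_j$. Then $F_j\to F$ in $L^1$, and $F_j=0$ on $G_j\times G_j$. Hence
\[
\iint F(x,y)\,\theta(x)\theta(y)\,dx\,dy=0 .
\]
So $R(x,y)\geq-\lambda|x-y|^2$ for almost all pairs of points of $\{\theta>0\}$. The inequality extends to all pairs of density points of this set at which $v$, and $\phi$ in case (O), are approximately continuous. These points contain a Borel set $G$ with $|\Omega\setminus G|\leq|\{\theta=0\}|\leq\int_\Omega(1-\theta)$.
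\end{proof}

In case (O), the supremum of tangent affine functions used in Step 1 shows that $\phi+\frac\lambda2|\cdot|^2$ agrees on $G$ with a lower semicontinuous convex function with values in $(-\infty,\infty]$. This is the statement on semiconvex functions made in the introduction.

\section{The compression does not control the distance to the cone.}\label{S:dist}

To bound the distance from below, we test against the divergence of a positive semidefinite stress, as in the description of the polar cone in \cite{CW}. Our stress is spread out at its two ends and squeezed into a thin curved layer in between. The field $v$ compresses only near that layer.

\begin{proposition}\label{P:example}
Let $d\geq2$ and $\Omega=(-1,1)^d$. There is $c>0$ such that for every small $\eta>0$ there are a Lipschitz field $v$ and a Borel set $E$ with
\[
\RHO(E)\leq\eta,\qquad e(v)\geq-\ONE_EI,\qquad\|v-u\|_{L^1(\RHO)}\geq c
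\]
for every $u\in L^1(\RHO;\R^d)$ that is monotone outside a null set.
\end{proposition}

\begin{proof}
Fix three nonnegative functions, independent of $\eta$:
\begin{itemize}
\item $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\chi\leq1$ and $c_0:=\int\chi>0$;
\item $\zeta\in C_c^\infty(0,\frac14)$ with $\int\zeta=1$;
\item $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta\leq1$ and $\vartheta=1$ on $[-\frac34,\frac34]$.
\end{itemize}
Let $\eta\leq c_0/8$. We first work in the square $(-1,1)^2$ with coordinates $(s,y)$, and put $Y:=y-s^2/2$ and $Y_-:=\max\{-Y,0\}$.

\emph{Step 1. The field.} Choose functions $F_1,F_2$ of $s$ with $F_1''=\chi/\eta$ and $F_2'=\chi\,(1+s^2/(2\eta))$, and set
\[
w:=\big(F_1'(s)\,y-F_2(s),\,-F_1(s)\big)+\nabla\big(Y_-^2/\eta\big).
\]
This field is Lipschitz, and
\[
e(w)=\Big(\chi(s)\Big(\frac Y\eta-1\Big)+\frac{2Y_-}\eta\Big)e_1\otimes e_1+\frac2\eta\ONE_{\{Y<0\}}\nabla Y\otimes\nabla Y .
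\]
The coefficient of $e_1\otimes e_1$ is at least $\chi(s)(|Y|/\eta-1)\geq-\ONE_{\{|Y|<\eta\}}$.

Extend $\vartheta(y)w(s,y)$ to a field $\tilde w$ that is $2$-periodic in $y$. Let $\Theta$ be a primitive of the indicator function of $\{y:\operatorname{dist}(y,2\Z)>\frac34\}$, and put
\[
W:=\tilde w+\big(\eta s,\Lambda\Theta(y)\big).
\]
Let $M:=\sup|\vartheta'(y)w(s,y)|$ and $\Lambda:=M+M^2/(4\eta)$. The derivative of the cutoff contributes to $\langle e(W)\xi,\xi\rangle$ the term
\[
\vartheta'(y)\,\xi_2\langle w,\xi\rangle\geq-\eta\xi_1^2-\Lambda\Theta'(y)\xi_2^2 .
\]
Thus $e(W)$ is $2$-periodic in $y$, and on the square it satisfies
\begin{equation}\label{E:W}
e(W)\geq-\ONE_{\{|Y|<\eta\}}\,e_1\otimes e_1 .
\end{equation}

\emph{Step 2. The stress.} Let $\ell=\ell(s)$ be smooth, with $\eta\leq\ell\leq1$, $\ell=\eta$ for $|s|\leq\frac14$, and $\ell=1$ for $|s|\geq\frac12$. Define
\[
q:=\frac1\ell\,\zeta\Big(\frac Y\ell\Big),\qquad X:=\Big(1,\,s+\frac{\ell'Y}{\ell}\Big),\qquad\sigma:=\vartheta(s)\,q\,X\otimes X .
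\]
Then $\sigma$ is smooth, positive semidefinite and compactly supported in the square. On its support, $Y>0$ and $0<y<\frac34$.

With $Z:=\int_0^{Y/\ell}\zeta$ we have $qX=(\partial_yZ,-\partial_sZ)$, so $\DIV(qX)=0$. Since $\ell=1$ wherever $\vartheta'(s)\neq0$, the first component of $\DIV\sigma$ is
\begin{equation}\label{E:div}
(\DIV\sigma)_1=\vartheta'(s)\,\zeta(Y),
\end{equation}
which does not depend on $\eta$. Moreover $\int q\,dy=1$, and $Y<\eta/4$ wherever $\chi q\neq0$. Therefore
\begin{equation}\label{E:work}
\int\sigma:e(W)=\int\vartheta(s)\,q\,\Big(\chi(s)\Big(\frac Y\eta-1\Big)+\eta\Big)\leq-\frac34c_0+2\eta\leq-\frac{c_0}2 .
\end{equation}
We extend $\sigma$ periodically in $y$.

\emph{Step 3. Flattening and stacking.} Let $k$ be an odd integer with $k\geq\sup|(\DIV\sigma)_2|$, and let $\Gamma:=\operatorname{diag}(1,k)$. For $x\in\Omega$ put
\[
v(x):=\Gamma\,W(x_1,kx_2),\qquad\Sigma(x):=\Gamma^{-1}\sigma(x_1,kx_2)\,\Gamma^{-1}\prod_{i=3}^d\vartheta(x_i),
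\]
completed by zero entries if $d>2$. The interval $(-k,k)$ consists of $k$ full periods, and $\Sigma$ has compact support in $\Omega$. We have $e(v)(x)=\Gamma\,e(W)(x_1,kx_2)\,\Gamma$. By \eqref{E:W}, $e(v)\geq-\ONE_EI$ for a set $E$ with $\RHO(E)=\eta$. By \eqref{E:work} and $\int\vartheta\geq1$,
\[
\int_\Omega\Sigma:e(v)\leq-c_0/2 .
\]
Up to the cutoff factors, $\DIV\Sigma$ equals $\Gamma^{-1}(\DIV\sigma)(x_1,kx_2)$. By \eqref{E:div} and the choice of $k$,
\[
|\DIV\Sigma|\leq C_0:=1+\|\vartheta'\|_\infty\|\zeta\|_\infty .
\]
If $u$ is monotone outside a null set, then $e(u)\geq0$ in distributions. Hence
\[
\frac{c_0}2\leq\int_\Omega\langle\DIV\Sigma,v-u\rangle\leq2^dC_0\,\|v-u\|_{L^1(\RHO)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
(i.) This is Proposition \ref{P:trunc} with $\lambda=1/\tau$.

(ii.) Apply Proposition \ref{P:trunc} to $v+\frac\lambda2\ID$, with $\kappa=(g-\frac\lambda2)_+$, at the level $\lambda/2$. We obtain a Borel set $E_\lambda$ such that $v+\lambda\,\ID$ is monotone on $\Omega\setminus E_\lambda$ and
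\begin{equation}\label{E:level}
\RHO(E_\lambda)\leq C_d\int\Big(\frac{2g}\lambda-1\Big)_+d\RHO .
\end{equation}
The first bound follows by taking $\lambda=1/\tau$, since $(a-1)_+\leq a^p$ for $a\geq0$. If $v$ is bounded, we may assume $|v|\leq\|v\|_\infty$ everywhere. Lemma \ref{L:ext} gives a monotone map $u$ with $|u-\ID|\leq\tau\|v\|_\infty$ that equals $\ID+\tau v$ on $\Omega\setminus E_{1/\tau}$. Then $(\ID,u)\#\RHO\in C_\RHO$, and so $\Delta_v(\tau)^2\leq4\|v\|_\infty^2\RHO(E_{1/\tau})$.

(iii.) Given $g$, set $H(x):=\sup\{2^{k+1}:k\in\Z,\ x\in E_{2^k}\}$, with $\sup\emptyset=0$. By \eqref{E:level} and $p>1$,
\[
\int H^p\,d\RHO\leq\sum_{k\in\Z}2^{(k+1)p}\RHO(E_{2^k})\leq2^{p+1}C_d\int g\sum_{2^k<2g}2^{k(p-1)}\,d\RHO\leq C_{d,p}\int g^p\,d\RHO .
\]
If $2^k\geq\max\{H(x),H(y)\}$, then $x,y\notin E_{2^k}$, and so $\langle v(x)-v(y),x-y\rangle\geq-2^k|x-y|^2$. The finite values of $H$ are $0$ and powers of $2$. Hence \eqref{E:haj} holds whenever $H(x)$ and $H(y)$ are finite. Conversely, put $y=x+s\xi$ in \eqref{E:haj}, divide by $s^2$ and let $s\to0$ in distributions. This gives $e(v)\geq-2HI$.

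(iv.) For large $n$, take $v$ and $E$ from Proposition \ref{P:example} with $\eta=2^{-n}$, and set $v_n:=nv$ and $g_n:=n\ONE_E$. Then $\|g_n\|_{L^p(\RHO)}\leq n2^{-n/p}\to0$. For $\gamma\in C_\RHO$, the barycentre $u(x):=\int y\,\gamma_x(dy)$ is monotone outside a null set. By Jensen's inequality,
\[
\WR\big((\ID,\ID+\tau v_n)\#\RHO,\gamma\big)\geq\|\ID+\tau nv-u\|_{L^1(\RHO)}\geq c\,\tau n-\sqrt d .
\]
Thus $\Delta_{v_n}(\tau)\geq cn-\sqrt d/\tau\to\infty$.
\end{proof}

\end{document}
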